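# Optimal Runtime Adaptation in Stochastic Parity Games with a Nominal Environment

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well a controller can adapt to rewards revealed at runtime while winning a stochastic parity game with probability at least $\lambda$ against every opponent. The rewards form an arbitrary sequence fixed before the play, and there are no resets. Performance is measured under a known memoryless opponent with full support and is compared with the finite-memory strategies that give the same guarantee. We show that, once a modular clock is added to the game, the optimal competitive ratio is the best factor by which one winning strategy matches the Büchi probabilities of all these competitors. Controllers that see rewards only at the current state come arbitrarily close to this ratio, and knowing all rewards in advance does not help to exceed it. For Markov decision processes (MDPs) with aperiodic components, the ratio is computable and attainable in polynomial time. The main ingredient is a polynomial-time no-regret algorithm for every communicating MDP with known transitions. It needs no mixing assumption and competes with all strategies of a given memory size. It rests on the fact that the first $T$ steps of all $N$-state Markov chains are approximated by one linear space of dimension polynomial in $N$ and $\log T$.

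## 1 Introduction

*Stochastic parity games* model a controller that must meet a temporal specification in the presence of both chance and an adversary. Solving such a game yields a strategy that satisfies the specification with a required probability $\lambda$ [12]. A deployed controller, however, also has secondary goals, such as saving energy or limiting wear, and these often depend on conditions that are unknown at design time.

Baier, Cauquil, Chau, Klüppelholz and Schmuck [6] introduced *Actionable Strategy Certificates* (ASCerts) to leave room for such goals. An ASCert describes many winning strategies by local constraints, and at runtime the controller takes the cheapest choice that the constraints allow. Their experiments show that this can save a great deal. They leave open how much runtime adaptation can achieve at best, and whether the best can be achieved efficiently.

There are two obstacles. First, some decisions cannot be revised. This happens even when every state is reachable from every other, because a parity objective may allow a passage to be used only finitely often. Second, efficient adaptation is difficult even without a specification. A strategy can be periodic, almost periodic, or drift between regions on many time scales, and changing rewards can favor any of these behaviors.

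In this paper we overcome both obstacles in the setting of the experiments in [6]: the guarantee must hold against every opponent, while performance is measured against a known *nominal* one.

**Contribution.** Our results are the following.

- We show that the output sequences of all $N$-state Markov chains over $T$ steps lie within $\varepsilon$ of one explicit space of dimension $O(N^4\log^2(T/\varepsilon))$ (Theorem 1).
- We derive a polynomial-time algorithm that competes with all strategies with $m$ memory states in any known communicating MDP (Theorem 2). Its regret is $\tilde O(\sqrt T)$ if all rewards are revealed after each step, and $\tilde O(T^{2/3})$ if only those at the current state are. Both exponents are optimal. The hidden factors are polynomial in the size of the MDP, in $m$, and in the time needed to reach a given state at a given moment.
- We determine the optimal competitive ratio for every stochastic parity game, feasible threshold and memoryless nominal opponent with full support (Theorem 3). The ratio is the same for online and for clairvoyant controllers.
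- If the components of the game (Definition 2) are aperiodic, we compute the ratio by linear programming for MDPs with any threshold and for games with $\lambda=1$. For such MDPs a polynomial-time controller attains it (Theorem 4).

Proofs not given in the text are in the appendix.

**Related work.** *Permissive representations* include strategy templates [3, 26], multi-strategies [16] and ASCerts [6]. Heck et al. [20] show that a shield for a probabilistic guarantee cannot, in general, admit exactly the safe strategies. These works study which strategies are admitted, and give no performance bound under changing rewards.

*Beyond worst-case synthesis* [9] combines a guarantee against all opponents with performance against a nominal one. Parity constraints are treated in [2, 8], and [24] adds the learning of unknown probabilities and rewards. The rewards in these works do not change over time. From [2, 8, 24] we borrow the idea of alternating between optimization and progress checks, with a safe strategy as fallback.

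*Online MDPs* [18, 25] have adversarial rewards. The classical efficient algorithms assume that every memoryless strategy mixes quickly, which fails as soon as two states allow idling. Other work assumes deterministic transitions [4, 14] or regular resets, as in [28]. Closest to Theorem 2, Chandrasekaran and Tewari [11] obtain regret $O(\sqrt T)$ against pure memoryless strategies in communicating MDPs, with full feedback and a mild condition on the dynamics. For stochastic transitions their algorithms either take exponential time, or need an optimization oracle and an initial distribution with full support. To our knowledge, no polynomial-time algorithm was known for this problem.

Replacing dynamical systems by a fixed linear space is the idea of *spectral filtering* [19], introduced for symmetric systems. For Markov chains we obtain such a space from classical restrictions on their eigenvalues [15, 22, 23]. We also use the lazy algorithm of Kalai and Vempala [21], and the spanners and random probes of Awerbuch and Kleinberg [5].

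## 2 Preliminaries

**Stochastic Games.** A *stochastic game* $\mathcal G=(S,S_1,S_2,\bar s,Act,\delta)$ has a finite set of states $S=S_1\uplus S_2$, an initial state $\bar s$, finitely many actions, and rational transition probabilities $\delta(s,a,s')$. Player $i$ chooses the action in $S_i$. We write $\mathsf{En}$ for the set of enabled state-action pairs. An *MDP* is a game with $S_2=\emptyset$.

Strategies may be randomized and history dependent. We identify a strategy that uses private coins with the equivalent behavioral strategy. A strategy *with $m$ memory states* chooses actions from its memory and the current state, and updates its memory from the last transition. Both steps may be random, with arbitrary real probabilities.

**Objectives.** Each state has a color in $\mathbb N$. The *parity objective* $\Phi$ holds if the largest color seen infinitely often is even. The *guarantee* of a Player 1 strategy $\sigma$ is $g(\sigma)=\inf_{\sigma_2}\Pr_{\bar s}^{\sigma,\sigma_2}(\Phi)$, and $g(\sigma\mid h)$ is its guarantee after the finite play $h$. The value of a state $s$ is denoted by $\mathbf v^*(s)$. Both players have memoryless strategies that are optimal from every state [12].

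We fix $\lambda\le\mathbf v^*(\bar s)$ and call $\sigma$ *$\lambda$-winning* if $g(\sigma)\ge\lambda$. The set $\mathsf{Fin}_\lambda$ consists of the finite-memory strategies that are $\lambda$-winning even if Player 2 sees their memory. This proviso is void for MDPs and for deterministic memory updates.

We use the following *substitution principle*. Suppose $\sigma'$ agrees with $\sigma$ until the history first enters a set $H$, and $g(\sigma'\mid h)\ge g(\sigma\mid h)$ for all $h\in H$. Then $g(\sigma')\ge g(\sigma)$. Indeed, any opponent of $\sigma'$ can be used against $\sigma$ until $H$ is reached, and then be continued almost optimally.

**Nominal Environment and End Components.** We fix a memoryless Player 2 strategy $\nu$ that gives every enabled action a positive rational probability, and write $\Pr^\sigma$ for $\Pr_{\bar s}^{\sigma,\nu}$.

For $E\subseteq\mathsf{En}$, let $S(E)$ be the set of states that occur in $E$. A nonempty $E$ is an *end component* (EC) if

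- all successors of its pairs lie in $S(E)$,
- it contains all actions of the states in $S(E)\cap S_2$, and
- its transition graph is strongly connected.

Maximal ECs (MECs) have disjoint state sets. Under $\Pr^\sigma$, the set $\mathrm{Inf}$ of pairs taken infinitely often is almost surely an EC [7, Ch. 10]. An MDP is *communicating* if $\mathsf{En}$ is an EC. The *period* $L$ of an EC is the greatest common divisor of its cycle lengths. Its states split into $L$ *cyclic classes*, which are visited in rotation.

## 3 Overview and Problem Statement

**A Motivating Example.** A robot can work in two workshops $A$ and $B$, joined by a corridor $C$. It can move along the corridor or idle in any of the three places. The corridor is contaminated and may be visited only finitely often, so $C$ has color 1 while $A$ and $B$ have color 0. The reward for each action changes over time.

A robot that always takes the best currently allowed action may collect a tiny reward in $A$ forever while $B$ pays well. A robot that follows the better workshop may cross the corridor infinitely often. As we shall see, the optimal design tosses a coin. With probability $\lambda/2$ each, the robot settles in $A$ or in $B$. With probability $1-\lambda$, it ignores the specification and runs a learning algorithm on the whole area. This secures a fraction $1-\lambda/2$ of the reward of every strategy in $\mathsf{Fin}_\lambda$, and no larger fraction is possible. If $B$ decontaminates the robot, so that it has color 2, the optimal fraction becomes 1.

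**Challenges and Problem Statement.** A *reward sequence* $r=(r_t)_{t\ge0}$ consists of vectors $r_t\in[0,1]^{\mathsf{En}}$ and is fixed before the play. Let
$$R_T(\sigma,r)=\mathbb E^\sigma\Big[\sum_{t<T}r_t(s_t,a_t)\Big].$$

A *controller* $\mathcal A$ chooses the actions of Player 1 without knowing $r$. After step $t$ it learns $r_t$ (*full feedback*) or only $r_t(s_t,\cdot)$ (*local feedback*). For each $r$ it induces a strategy $\mathcal A[r]$. It is *$\lambda$-winning* if every $\mathcal A[r]$ is. A strategy $\sigma$ is *$\alpha$-competitive on $r$* if
$$R_T(\sigma,r)\ge\alpha R_T(\kappa,r)-o(T)\qquad\text{for every }\kappa\in\mathsf{Fin}_\lambda .$$
The competitor $\kappa$ does not read the rewards during the play, but may be selected with full knowledge of $r$.

> **Problem Statement:** Determine the supremum of all $\alpha$ for which some $\lambda$-winning controller is $\alpha$-competitive on every reward sequence, and construct such controllers.

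Section 4 solves the problem inside one EC, without a specification. Section 5 determines in which ECs the controller should settle, and with which probabilities. In running times, sampling from a rational distribution counts as an elementary operation.

## 4 No-Regret Adaptation in End Components

### 4.1 A Common Space for All Markov Chains

Let $f_t(s,a)$ be the probability that a finite-memory strategy takes $(s,a)$ at time $t$. Then $f_t(s,a)=\mu P^t\mathbf w$ for a stochastic matrix $P$, a distribution $\mu$ and a vector $\mathbf w$ with entries in $[0,1]$. General linear systems can oscillate at any frequency without damping. A Markov chain cannot.

**Lemma 1.** *Let $\xi$ be an eigenvalue of an $N\times N$ stochastic matrix, $N\ge3$. Some root of unity $\omega$ of order at most $2N$ satisfies $|\xi-\omega|\le(N+1)(1-|\xi|)$.*

Consequently, on an interval $[t_0,2t_0)$ the sequence $\xi^t$ is either negligible, or close to a low-degree polynomial times a function of short period. This yields a space that does not depend on the chain.

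**Theorem 1.** *Given $N\ge3$, $T\ge2$ and a rational $\varepsilon\in(0,1)$, one can compute, in time polynomial in $N$, $T$ and the length of $\varepsilon$, an integer basis of a space $V\subseteq\mathbb R^T$ of dimension $O(N^4\log^2(T/\varepsilon))$ with the following property. For every $N\times N$ stochastic matrix $P$, distribution $\mu$ and $\mathbf w\in[0,1]^N$, some $v\in V$ satisfies*
$$|\mu P^t\mathbf w-v(t)|\le\varepsilon\qquad\text{for all }0\le t<T.$$

### 4.2 Online Optimization over Flows

Fix an EC $E$ with $n$ states and period $L$. The following quantity takes the place of a mixing time. It depends on what the controller can do, and not on how its competitors behave.

**Definition 1 (Rendezvous Time).** For a positive multiple $\ell$ of $L$, let $q_\ell$ be the largest $q$ with this property: for all $s,s'$ in the same cyclic class, some strategy that stays in $E$ leads from $s$ to $s'$ in exactly $\ell$ steps with probability at least $q$ under $\nu$. The *rendezvous time* of $E$ is $\tau=\min_\ell\ell/q_\ell$.

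It is always finite, because $q_\ell>0$ for all large multiples $\ell$ of $L$.

*Remark 1.* Suppose some state allows idling, and every state can be reached from every other in expected time at most $\Delta\ge1$. Then $\tau=O(\Delta^2)$. The controller goes to the idle state, waits, and leaves at the moment most likely to bring it to $s'$ on time. With $\ell=2\lceil2\Delta\rceil$, this succeeds with probability $\Omega(1/\Delta)$.

Fix a horizon $T$ and the cyclic class of the start state. A *flow* is a sequence $f=(f_t)_{t<T}$ of distributions on $E$ such that $f_0$ is supported on that class and
$$\sum_{a'}f_{t+1}(s',a')=\sum_{s,a}f_t(s,a)\,\delta(s,a,s'),\qquad f_t(s,a)=\nu(s)(a)\sum_{a'}f_t(s,a')\ \text{ for }s\in S_2 .$$
Every strategy that starts in the class and stays in $E$ induces a flow. Conversely, a controller can join any flow at bounded cost, in the spirit of the switching routine of [11].

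**Lemma 2 (Tracking).** *Let $f$ be a flow, and let the play be at time $t_1$ in any state of the cyclic class of $f_{t_1}$. There is a strategy that stays in $E$ and, for all $r$ and $t_2\le T$, earns at least $\sum_{t_1\le t<t_2}\langle r_t,f_t\rangle-\tau$ in expectation during $[t_1,t_2)$.*

The set of all flows is too large to be learned, and the flows of $m$-state strategies do not form a convex set. Theorem 1 provides a tractable set that approximately contains the latter. Take $V$ for $N=\max(3,nm)$ and $\varepsilon=1/(|E|T)$, put $d=\dim V$, and define
$$K=\{y\in V^E\ :\ \|y-f\|_\infty\le\varepsilon\text{ for some flow }f\}.$$
Here $y\in V^E$ means that $t\mapsto y_t(s,a)$ lies in $V$ for each pair $(s,a)\in E$. A linear program of polynomial size optimizes over $K$ and returns, together with $y$, a flow $f(y)$ within distance $\varepsilon$.

**Lemma 3 (Lazy Optimization).** *Consider $J\le T$ rounds fixed in advance. Round $j$ is given by a time $t_j<T$ and a vector $\rho_j\in\{0,1/T,\dots,1\}^E$, and pays $\langle\rho_j,y_{t_j}\rangle$ to a point $y\in K$. For each integer $H\ge1$, a polynomial-time randomized rule chooses $y^j\in K$ from the earlier rounds such that*

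1. *the expected number of changes of $y^j$ is at most $2d|E|J/H$;*
2. *the expected total payoff is at least that of any fixed $y\in K$, minus $4dH+8d|E|J/H$.*

Together, the two lemmas give the main result of this section.

**Theorem 2 (No Regret without Mixing).** *Let $E$ be an EC with $n$ states and rendezvous time $\tau$. Let $m\ge1$, $T\ge2$ and $D=(nm)^4\log^2(|E|T)$. There are controllers that stay in $E$, run in time polynomial in $m$, $T$ and the size of $(\mathcal G,\nu)$, and satisfy the following for every reward sequence and every start state in $S(E)$. Compared with any strategy with $m$ memory states that starts in the same cyclic class and stays in $E$, their expected reward over $T$ steps under $\nu$ is smaller by at most*
$$O\big(D\sqrt{|E|\tau T}\big)\ \text{ with full feedback},\qquad O\big(Dn\tau\sqrt{|E|}\;T^{2/3}\big)\ \text{ with local feedback}.$$
*The implied constants are absolute.*

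*Remark 2.* Neither exponent can be improved. One state with two actions is the experts problem, whose regret is $\Omega(\sqrt T)$ [10]. For local feedback, take two states where idling pays a reward in $[1/2,1]$ and moving pays nothing. This is a two-armed bandit with switching costs, whose regret is $\tilde\Omega(T^{2/3})$ [13].

## 5 Optimal Adaptation under Parity Guarantees

### 5.1 Components and Profiles

A larger EC gives more room to adapt, but may support only a weaker guarantee. We first make this trade-off precise.

**Definition 2 (Level and Component).** The *level* $\mathrm{lev}(E)$ of an EC is $\min_{s\in S(E)}\mathbf v^*(s)$ if the largest color in $E$ is even, and $0$ otherwise. An EC is a *component* if every strictly larger EC has a strictly smaller level.

Every MEC is a component. In an MDP all levels are 0 or 1.

**Lemma 4.**

1. *If components $E,E'$ share a state and $\mathrm{lev}(E)\le\mathrm{lev}(E')$, then $E'\subseteq E$.*
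2. *Every EC $B$ lies in a smallest component $\mathrm{cl}(B)$, and $\mathrm{lev}(\mathrm{cl}(B))\ge\mathrm{lev}(B)$.*
3. *Every EC $B$ contains a pair that lies in no component strictly inside $\mathrm{cl}(B)$.*

The phase in which a play enters a periodic component is a further lasting decision, so we record it in the state. A game is *clocked* if, for some $L$, every component has period $L$ and the current state determines the time modulo $L$. Games with aperiodic components are clocked with $L=1$.

**Lemma 5.** *The product of any game with a step counter modulo $L=\mathrm{lcm}(1,\dots,|S|)$ is clocked.*

The product has the same plays, guarantees and finite-memory strategies as the original game. At each time only one copy of $\mathsf{En}$ can be visited, so its reward sequences also correspond to the original ones. Hence the optimal ratio is unchanged, and it suffices to determine it for clocked games.

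**Definition 3 (Profile).** The *profile* of a strategy $\sigma$ is the distribution $p^\sigma(E)=\Pr^\sigma(\mathrm{cl}(\mathrm{Inf})=E)$ on components. We write $p\succeq_\alpha p'$ if $p(\mathcal U)\ge\alpha\,p'(\mathcal U)$ for every family $\mathcal U$ of components that is upward closed under inclusion.

### 5.2 The Optimal Ratio

Any winning strategy, for instance one extracted from an ASCert, can be made adaptive without weakening its guarantee. Let $c=1/2$ for full feedback and $c=2/3$ for local feedback.

**Lemma 6 (Upgrading a Strategy).** *Let $\mathcal G$ be clocked, $\sigma$ be $\lambda$-winning and $\eta\in(0,1)$. There is a $\lambda$-winning controller $\mathcal A$ such that, for every $r$:*

1. *$\Pr^{\mathcal A[r]}(\mathrm{Inf}=E)\ge(1-\eta)\,p^\sigma(E)$ for every component $E$;*
2. *$R_T(\mathcal A[r],r)\ge(1-\eta)\,\alpha R_T(\kappa,r)-O(T^c\log^6T)$ for every finite-memory strategy $\kappa$ with $p^\sigma\succeq_\alpha p^\kappa$, where the implied constant does not depend on $r$.*

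Conversely, domination of profiles is necessary.

**Lemma 7 (A Hardest Sequence).** *There is a reward sequence $r^*$ such that every strategy $\sigma$ that is $\alpha$-competitive on $r^*$ satisfies $p^\sigma\succeq_\alpha p^\kappa$ for all $\kappa\in\mathsf{Fin}_\lambda$.*

We can now answer the problem statement in terms of the Büchi events $\square\lozenge X=\{\mathrm{Inf}\cap X\ne\emptyset\}$. Ignoring fractions with denominator zero, define
$$\alpha^*=\sup_{\sigma\ \lambda\text{-winning}}\ \ \inf_{\kappa\in\mathsf{Fin}_\lambda,\ X\subseteq\mathsf{En}}\ \frac{\Pr^\sigma(\square\lozenge X)}{\Pr^\kappa(\square\lozenge X)} .$$

**Theorem 3 (Optimal Ratio).** *Let $(\mathcal G,\Phi)$ be a clocked stochastic parity game, $\lambda\le\mathbf v^*(\bar s)$, and $\nu$ memoryless with full support.*

1. *For every $\alpha<\alpha^*$ and either kind of feedback, there is a $\lambda$-winning controller $\mathcal A$ with*
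$$R_T(\mathcal A[r],r)\ge\alpha R_T(\kappa,r)-O(T^c\log^6T)\qquad\text{for all }r\text{ and all }\kappa\in\mathsf{Fin}_\lambda .$$
*The implied constant depends on the instance, $\alpha$ and $\kappa$, but not on $r$.*
2. *For $\alpha>\alpha^*$, no $\lambda$-winning strategy is $\alpha$-competitive on $r^*$.*
3. *$\alpha^*$ is the supremum of all $\alpha$ for which some $\lambda$-winning $\sigma$ has $p^\sigma\succeq_\alpha p^\kappa$ for all $\kappa\in\mathsf{Fin}_\lambda$.*

*Proof.* We prove (3). Then (1) follows from Lemma 6(2), and (2) from Lemma 7.

For an upward closed family $\mathcal U$, let $X$ consist of the pairs whose smallest containing component exists and belongs to $\mathcal U$. By Lemma 4(3), an EC $B$ meets $X$ if and only if $\mathrm{cl}(B)\in\mathcal U$. Thus $p^\sigma(\mathcal U)=\Pr^\sigma(\square\lozenge X)$ for every $\sigma$, and the supremum in (3) is at least $\alpha^*$.

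Conversely, let $\sigma$ and $\alpha$ be as in (3), and let $\sigma'=\mathcal A[r]$ for the controller of Lemma 6 and any $r$. Given $X$, the components that meet $X$ form an upward closed family $\mathcal U$. Hence
$$\Pr\nolimits^{\sigma'}(\square\lozenge X)\ge(1-\eta)p^\sigma(\mathcal U)\ge(1-\eta)\alpha\,p^\kappa(\mathcal U)\ge(1-\eta)\alpha\Pr\nolimits^\kappa(\square\lozenge X).$$
Letting $\eta\to0$ gives $\alpha\le\alpha^*$. ∎

Part (2) also covers strategies designed for $r^*$. So neither seeing the current rewards before acting, as in [6], nor knowing all future rewards raises the optimal ratio.

### 5.3 Synthesis

Let $\mathcal P$ be the closure of the set of profiles of $\lambda$-winning strategies, and let $c_E=\sup_{\kappa\in\mathsf{Fin}_\lambda}p^\kappa(E)$.

**Theorem 4.** *Suppose that all components are aperiodic, $\lambda$ is rational, and either $\mathcal G$ is an MDP or $\lambda=1$. Then*
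$$\alpha^*=\max\Big\{\alpha\ :\ \exists p\in\mathcal P\ \ \forall\text{ components }E:\ \sum_{E'\supseteq E}p(E')\ge\alpha\,c_E\Big\}.\tag{1}$$
*For MDPs, $\alpha^*$ is computable in polynomial time, and Theorem 3(1) holds for $\alpha=\alpha^*$ with a controller whose first $T$ steps take time polynomial in $T$ and the input size. For games with $\lambda=1$, $\alpha^*$ is computable in polynomial time with an oracle for almost-sure winning in stochastic parity games.*

*Example 1.* The example of Section 3 has three components: idling in $A$, idling in $B$, and the whole MDP $F$. We have $\mathcal P=\{p:p(F)\le1-\lambda\}$, $c_A=c_B=1$ and $c_F=1-\lambda$. The constraints in (1) are
$$p(A)+p(F)\ge\alpha,\qquad p(B)+p(F)\ge\alpha,\qquad p(F)\ge\alpha(1-\lambda).$$
Their optimum is $\alpha^*=1-\lambda/2$.

## 6 Conclusion

With a known nominal environment, optimal runtime adaptation splits into two tasks. At design time one chooses a distribution over components, and this choice determines the competitive ratio. At runtime an efficient algorithm competes with every finite-memory strategy inside the chosen component.

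For games with $\lambda<1$ we have characterized the optimal ratio but given no algorithm to compute it. The case of an unknown nominal environment also remains open. Finally, we have not implemented the controllers, and practical use will require a smaller dimension in Theorem 1.

## A Proofs for Section 4

### A.1 The Common Space

**Proof of Lemma 1.** We use the Dmitriev–Dynkin inequality [15, 23]: every eigenvalue $z$ of an $N\times N$ stochastic matrix, $N\ge3$, satisfies
$$\operatorname{Re}z+|\operatorname{Im}z|\tan(\pi/N)\le1 .$$

The lemma is trivial for $\xi=0$. Otherwise put $\theta=\pi/N\le\pi/3$. By Dirichlet's approximation theorem there is $1\le k\le2N$ with $\xi^k=|\xi|^ke^{i\varphi}$ and $|\varphi|\le\theta$. Since $\xi^k$ is an eigenvalue of the $k$-th power of the matrix,
$$|\xi|^k\,\frac{\cos(\theta-|\varphi|)}{\cos\theta}\le1 .$$
The fraction is concave in $|\varphi|\in[0,\theta]$. It equals 1 at 0 and is at least $1+\theta^2/2$ at $\theta$, so it is at least $1+\theta|\varphi|/2$. As $2+\theta^2\le2+\pi^2/9<\pi$, we get
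$$k(1-|\xi|)\ \ge\ 1-|\xi|^k\ \ge\ \frac{\theta|\varphi|}{2+\theta^2}\ \ge\ \frac{|\varphi|}{N}.$$
Write $\xi=|\xi|\,\omega\,e^{i\varphi/k}$ with $\omega^k=1$. Then $|\xi-\omega|\le1-|\xi|+|\varphi|/k\le(N+1)(1-|\xi|)$. ∎

**Proof of Theorem 1.** Choose an integer $\beta\ge N\ln(2T)+\ln(N/\varepsilon)+1$ with $\beta=O(N\log(T/\varepsilon))$. Put $\Lambda=(N+2)\beta$. Partition $\{0,\dots,T-1\}$ into $\{0\}$ and its intersections with the intervals $[2^h,2^{h+1})$. Let $V$ be spanned by the functions
$$t\mapsto t^j\cdot[t\in I]\cdot[t\equiv i \bmod k],$$
where $I$ is a part of the partition, $0\le j\le8\Lambda$ and $0\le i<k\le2N$. There are $O(N^2\Lambda\log T)=O(N^4\log^2(T/\varepsilon))$ generators. Their entries are integers of polynomial length, and Gaussian elimination selects a basis. Let $V_{\mathbb C}$ be their complex span.

*Step 1: single exponentials.* Let $|z-\xi|\le1/T$ for an eigenvalue $\xi$ of $P$. We claim that $(z^t)_{t<T}$ is within $e^{1-\beta}$ of $V_{\mathbb C}$ in the maximum norm.

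Put $\gamma=1-|\xi|$. Then $|z^t|\le e^{1-\gamma t}$ for $t<T$. The parts can be treated separately, and $\{0\}$ is trivial. Consider a part within $[t_0,2t_0)$, where $t_0=2^h<T$. If $\gamma t_0\ge\beta$, approximate by zero.

Otherwise take $\omega$ from Lemma 1 and put $x=z/\omega-1$. Then $t_0|x|\le(N+1)\beta+1\le\Lambda$. For $t=t_0+u$ with $0\le u<t_0$,
$$z^t=z^{t_0}\,\omega^u\sum_{j\ge0}\binom uj x^j .$$
The terms with $j\le8\Lambda$ form a polynomial of degree at most $8\Lambda$ times a function of period at most $2N$. Restricted to the part, this lies in $V_{\mathbb C}$. The remaining terms have total modulus at most
$$e\sum_{j>8\Lambda}\frac{\Lambda^j}{j!}\le e\sum_{j>8\Lambda}\Big(\frac{e\Lambda}{j}\Big)^j\le e\sum_{j>8\Lambda}e^{-j}\le e^{1-\beta}.$$

*Step 2: arbitrary chains.* Let $\xi_1,\dots,\xi_N$ be the eigenvalues of $P$ with multiplicity. Let $\Gamma$ be the boundary of the union of the discs of radius $1/T$ around them. It has length at most $2\pi N/T$. Each of its points is at distance at least $1/T$ from all eigenvalues, and exactly $1/T$ from one of them.

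By telescoping and the Cayley–Hamilton theorem,
$$(z-P)^{-1}=\sum_{j=1}^N\frac{\prod_{i<j}(P-\xi_i)}{\prod_{i\le j}(z-\xi_i)} .$$
Since $\|P-\xi_i\|_\infty\le2$, this gives $\|(z-P)^{-1}\|_\infty\le(2T)^N$ on $\Gamma$. Cauchy's formula states that
$$\mu P^t\mathbf w=\frac1{2\pi i}\oint_\Gamma z^t\,\mu(z-P)^{-1}\mathbf w\,dz .$$
The distance to $V_{\mathbb C}$ is a seminorm. By Step 1, the sequence $(\mu P^t\mathbf w)_{t<T}$ is therefore within $(N/T)(2T)^Ne^{1-\beta}\le\varepsilon$ of $V_{\mathbb C}$. Taking real parts gives an approximation in $V$. ∎

### A.2 Tracking and Lazy Optimization

**Proof of Lemma 2.** Let $\pi$ be the strategy that plays $a$ in state $s$ at time $t$ with probability proportional to $f_t(s,a)$. Where this is undefined, it plays any action in $E$. Let $\tau=\ell/q_\ell$.

The controller maintains a *virtual play*, whose state at time $t_1$ is drawn according to $f_{t_1}$. It works in blocks of $\ell$ steps. At the start of a block it privately simulates the next $\ell$ virtual steps under $\pi$ and $\nu$. It then steers the real play towards the resulting virtual state, as in Definition 1. Once the two plays are in the same state at the end of a block, it follows $\pi$, and from then on the virtual play copies the real one.

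Given everything before a block, the virtual steps in the block are distributed according to $\pi$ and $\nu$, whether they are simulated or copied. Hence the virtual pair at time $t$ has distribution $f_t$. Each block before the meeting succeeds with conditional probability at least $q_\ell$. So the two plays differ in at most $\ell/q_\ell=\tau$ steps in expectation. ∎

**Proof of Lemma 3.** We first choose coordinates as in [5]. Write the basis of $V$ as a $T\times d$ integer matrix and select $d$ independent rows. While some row, expressed in the selected rows, has a coefficient of modulus above 2, exchange it with the corresponding selected row. Each exchange more than doubles the modulus of the determinant, so this stops after polynomially many steps. We obtain times $\theta_1,\dots,\theta_d$ and rationals $|c_{t,i}|\le2$ with $v(t)=\sum_ic_{t,i}v(\theta_i)$ for all $v\in V$ and $t<T$.

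Identify $y\in K$ with $(y_{\theta_i})_{i\le d}\in\mathbb R^{d|E|}$. Since $\|y_t\|_1\le1+|E|\varepsilon\le2$, the set $K$ has $\ell_1$-diameter at most $4d$, and each payoff lies in $[-2,2]$. The payoff of round $j$ is $\langle\mathbf z_j,y\rangle$, where $\mathbf z_j=(c_{t_j,i}\,\rho_j)_{i\le d}$ and $\|\mathbf z_j\|_1\le2d|E|$. All possible $\mathbf z_j$ have a common denominator $Q$ of polynomial length.

We now follow [21]. Let $M(\mathbf z)$ maximize $\langle\mathbf z,\cdot\rangle$ over $K$, with fixed tie-breaking. Draw $\mathbf o$ uniformly from the points of $[0,H)^{d|E|}$ whose coordinates are multiples of $1/Q$. Put $\mathbf Z_j=\sum_{i<j}\mathbf z_i$. Let $\hat{\mathbf Z}_j$ be the unique point of $\mathbf o+H\mathbb Z^{d|E|}$ in $\mathbf Z_j+[0,H)^{d|E|}$, and choose $y^j=M(\hat{\mathbf Z}_j)$.

A union bound over the coordinates gives $\Pr(\hat{\mathbf Z}_{j+1}\ne\hat{\mathbf Z}_j)\le\|\mathbf z_j\|_1/H$. This proves (1).

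For (2), induction on $J$ shows that every $y\in K$ satisfies
$$\langle\mathbf o,M(\mathbf o)\rangle+\sum_{j\le J}\langle\mathbf z_j,M(\mathbf o+\mathbf Z_{j+1})\rangle\ \ge\ \langle\mathbf o+\mathbf Z_{J+1},y\rangle .$$
Moreover, $\hat{\mathbf Z}_{j+1}$ is distributed as $\mathbf o+\mathbf Z_{j+1}$, and $|\langle\mathbf o,M(\mathbf o)-y\rangle|\le4dH$. Thus
$$\mathbb E\sum_j\langle\mathbf z_j,y^{j+1}\rangle\ge\sum_j\langle\mathbf z_j,y\rangle-4dH .$$
Replacing $y^{j+1}$ by $y^j$ loses at most 4, and does so with probability at most $2d|E|/H$ in each round. ∎

### A.3 The Regret Bounds

**Proof of Theorem 2.** If $\tau>T$, both bounds are trivial. Otherwise the optimal $\ell$ is at most $T$. Backward induction then finds $\ell$, $q=q_\ell$ and the steering strategies in polynomial time.

Round the rewards down to multiples of $1/T$, which costs at most 1. Fix a competitor $\kappa$. Together with $\nu$ it induces a Markov chain with at most $nm$ states. By Theorem 1, its flow is within $\varepsilon$ of a point $y^\kappa\in K$. Passing between points of $K$ and nearby flows changes the total reward by at most $|E|T\varepsilon=1$. Note that $d=O(D)$.

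*Full feedback.* Apply Lemma 3 with one round $(t,r_t)$ per step and $H=\lceil\sqrt{|E|\tau T}\rceil$. Initially, and whenever the chosen point $y$ changes, start tracking $f(y)$. Conditional on $\mathbf o$, the chosen points and the times of change are deterministic. So Lemma 2 applies to each interval between changes. The regret is at most
$$3+4dH+\frac{8d|E|T}{H}+\tau\Big(1+\frac{2d|E|T}{H}\Big)=O\big(d\sqrt{|E|\tau T}\big).$$

*Local feedback.* Split time into $J=\lfloor T/B\rfloor$ batches of length $B=\lceil T^{1/3}\rceil$ and a remainder. Call $(t,s)$ *testable* if $t$ lies in a batch, is not among its first $\ell$ steps, and $s$ is in the cyclic class visited at time $t$. Let $r'$ agree with $r$ at testable $(t,s)$ and vanish elsewhere. For every flow, the reward under $r'$ is at most that under $r$, and smaller by at most $\ell J+B$.

In batch $j$, draw a time $t_j$ of the batch and a state $x_j\in S(E)$ uniformly and independently. If $(t_j,x_j)$ is testable, *probe* it by steering towards $x_j$ during the $\ell$ steps before $t_j$. This succeeds with a known probability $q'\ge q$. Upon success, *accept* the probe with probability $q/q'$. Let $\rho_j$ be $r_{t_j}$ restricted to the actions of $x_j$ if the probe is accepted, and zero otherwise. Local feedback reveals this vector.

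Feed the rounds $(t_j,\rho_j)$ to Lemma 3 with $H=\lceil\sqrt{|E|J}\rceil$. During batch $j$, track $f(y^j)$, starting afresh after the probe. By Lemma 2, tracking and probing lose $O(\tau)$ per batch relative to $f(y^j)$.

Whatever happened earlier, a testable probe is accepted with probability exactly $q$. Hence the rounds are independent of each other and of $\mathbf o$, and Lemma 3 applies conditionally on the rounds. For every $y$ independent of round $j$, in particular for $y^j$ and $y^\kappa$,
$$\mathbb E\langle\rho_j,y_{t_j}\rangle=\frac q{Bn}\ \mathbb E\sum_{t\in\text{batch }j}\langle r'_t,y_t\rangle .$$
So under $r'$ the points $y^j$ lose at most $(Bn/q)\cdot O(d\sqrt{|E|J})$ against $y^\kappa$. Since $1/q\le\tau$ and $\ell\le\tau$, the total regret is
$$O\big(n\tau d\sqrt{|E|TB}+\tau J+B\big)=O\big(dn\tau\sqrt{|E|}\,T^{2/3}\big).\qquad∎$$

It matters here that $\nu$ does not change over time. With adversarially changing transitions, efficient no-regret learning is in general as hard as agnostically learning parities [1].

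## B Proofs for Section 5

### B.1 Components

**Proof of Lemma 4.** (1) The union $E\cup E'$ is an EC of level at least $\mathrm{lev}(E)$. This is trivial if $\mathrm{lev}(E)=0$, and otherwise both largest colors are even. Since $E$ is a component, $E\cup E'=E$.

(2) Choose $B'$ maximal among the ECs that contain $B$ and have level at least $\mathrm{lev}(B)$. It is a component. By (1), the components containing $B$ form a chain. The smallest of them lies in $B'$, so its level is at least $\mathrm{lev}(B')$.

(3) For each pair in $B$, consider the smallest component containing it, and let $E$ be maximal among these. Take a pair of $B$ whose state lies in $S(E)$. By (1) and maximality, its smallest component lies in $E$. So the pair belongs to $E$, and its successors lie in $S(E)$. As $B$ is strongly connected, $B\subseteq E$. Since $E$ is the smallest component containing some pair of $B$, we have $E=\mathrm{cl}(B)$, and that pair is as required. ∎

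**Proof of Lemma 5.** Let $E'$ be a component of the product. Its projection $E$ is an EC of the same level. Consider all product pairs that project into $E$ and are reachable from $E'$ along such pairs. They form an EC, because any path in $E$ can be closed to a cycle and the cycle repeated $L$ times. This EC contains $E'$ and has the same level, so it equals $E'$.

The period of $E$ is at most $|S|$ and hence divides $L$. For large $k$, every state of $E$ therefore lies on closed walks of lengths $kL$ and $(k+1)L$. These lift to $E'$. All cycle lengths in the product are multiples of $L$, so $E'$ has period $L$. ∎

### B.2 Upgrading a Strategy

**Proof of Lemma 6.** Let $\gamma$ be the least positive difference between numbers in $\{0,1\}\cup\{\mathbf v^*(s):s\in S\}$. Choose $0<\zeta<\min(1/2,\gamma)$ with $(1-\zeta)^2(1-\zeta/\gamma)\ge1-\eta$.

For a component $E$ and a time $t_0$, let $H_E$ be the set of histories $h$ of length $t_0$ and positive probability that end in $S(E)$ and satisfy $\Pr^\sigma(\mathrm{cl}(\mathrm{Inf})=E\mid h)>1-\zeta$. These sets are disjoint. By Lévy's zero-one law we can fix $t_0$ with $\Pr^\sigma(H_E)\ge(1-\zeta)p^\sigma(E)$ for all $E$.

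*The controller.* To *give up* means to play an optimal strategy forever. The controller follows $\sigma$ for $t_0$ steps. After a history in $H_E$ it *commits* to $E$ with probability $1-\zeta/\gamma$. In all other cases it gives up. After committing, it plays epochs $k=1,2,\dots$, each consisting of two windows.

- In the *check window*, of length $Ck$, it chooses uniformly among the actions in $E$. If some pair of $E$ is not taken in this window, it gives up.
- In the *learning window*, of length $2^k$, it runs the controller of Theorem 2 with $m=k$.

Choose $C$ so that, under $\nu$, in every component and from every state, $C$ uniform steps take all pairs with probability at least $1-\zeta/2$. Then check $k$ fails with probability at most $\zeta2^{-k}$. If no check fails, then $\mathrm{Inf}=E$. This proves (1).

*The guarantee.* After committing to $E$, the controller guarantees $\mathrm{lev}(E)$ against every opponent. To see this, assume $\mathrm{lev}(E)>0$. The play stays in $E$ until the controller gives up. If it never does, then $\mathrm{Inf}=E$ and $\Phi$ holds. Otherwise it gives up in a state of value at least $\mathrm{lev}(E)$.

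Now let $h\in H_E$ end in $s$. We claim that
$$g(\sigma\mid h)\le\min\{\mathbf v^*(s),\ \mathrm{lev}(E)+\zeta\}.\tag{2}$$
The first bound is clear. For the second, let Player 2 follow $\nu$ until a state of value at most $\mathrm{lev}(E)$ is reached, and play optimally from there. If $\mathrm{cl}(\mathrm{Inf})=E$, then $\mathrm{lev}(\mathrm{Inf})\le\mathrm{lev}(E)$ by Lemma 4(2), so the play violates $\Phi$ or visits such a state. Hence plays that satisfy $\Phi$ without visiting such a state have probability below $\zeta$. This proves (2).

After $h$, the controller guarantees at least
$$\mathrm{lev}(E)+\frac\zeta\gamma\big(\mathbf v^*(s)-\mathrm{lev}(E)\big).$$
The difference in brackets is either zero or at least $\gamma$, so this is at least the bound in (2). After all other histories of length $t_0$ the controller plays optimally. By the substitution principle it is $\lambda$-winning.

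*The reward.* Fix $T$ and set all rewards from time $T$ on to zero. This does not affect the first $T$ steps. The windows occupy fixed time intervals. Let $b_k(E)$ be the supremum of the expected reward in learning window $k$ over all strategies with $k$ memory states that stay in $E$ and start in a state of $E$ consistent with the clock. Since the game is clocked, these start states form one cyclic class of $E$.

The function $b_k$ is nonnegative and monotone under inclusion, so its superlevel sets are upward closed. Integrating $p^\sigma\succeq_\alpha p^\kappa$ over these sets gives
$$\sum_Ep^\sigma(E)\,b_k(E)\ \ge\ \alpha\sum_Ep^\kappa(E)\,b_k(E).$$

At the start of the window, the controller is committed to $E$ and has not given up with probability at least $(1-\eta)p^\sigma(E)$. By Theorem 2, it earns at least $(1-\eta)\sum_Ep^\sigma(E)b_k(E)-O(k^62^{ck})$ in the window.

Let $\kappa$ have $m$ memory states, and let $k\ge m$. In the window, $\kappa$ earns at most $\sum_Ep^\kappa(E)b_k(E)+2^k\epsilon_k$. Here $\epsilon_k$ is the probability that the finite Markov chain of $\kappa$ and $\nu$ has not entered a bottom strongly connected component (BSCC) when the window starts. It decays exponentially in $2^k$, so $\sum_k2^k\epsilon_k$ is finite.

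The first $t_0$ steps and the epochs $k<m$ contribute a constant, and the check windows contribute $O(\log^2T)$. Summing over $k\le\log_2T+O(1)$ proves (2) of the lemma. ∎

### B.3 The Hardest Sequence

**Proof of Lemma 7.** Let $Z_2,Z_3,\dots$ list every subset of $\mathsf{En}$ infinitely often. *Phase* $j$ consists of the times $(j-1)!\le t<j!$. In this phase, $r^*_t$ is the indicator of $Z_j$. Put $r_0^*=0$.

Fix $\kappa\in\mathsf{Fin}_\lambda$ and a nonempty upward closed family $\mathcal U$. Every component lies in exactly one MEC. By summation, we may assume that all members of $\mathcal U$ lie in one MEC $F$. Then $F\in\mathcal U$.

*Step 1: two kinds of BSCC.* Since $\nu$ has full support, each BSCC of the chain of $\kappa$ and $\nu$ is closed under all actions of Player 2. It is thus a strongly connected MDP controlled by Player 2, who sees the memory of $\kappa$.

If this MDP has an end component with an odd largest color, Player 2 can violate $\Phi$ almost surely, and we call the BSCC *lost*. Otherwise $\Phi$ holds almost surely against every opponent, and we call it *won*. The pairs used in a won BSCC form an EC of level 1. By Lemma 4(2), its closure has level 1 too.

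*Step 2: choosing the rewarded set.* If $\mathcal U$ contains components of level 1, let $Z$ be their union. Otherwise let $Z$ consist of one pair of $F$ that lies in no smaller component, which exists by Lemma 4(3). In both cases every EC that meets $Z$ has its closure in $\mathcal U$. In the first case this follows from Lemma 4(1). Therefore
$$\Pr\nolimits^\sigma(\square\lozenge Z)\le p^\sigma(\mathcal U).\tag{3}$$

Let $\varrho>0$ be the largest long-run frequency of $Z$ achievable within $F$ under $\nu$. In the first case $\varrho=1$. We use two standard facts on finite MDPs [27, Ch. 8–9]. In a communicating MDP, one memoryless strategy attains the optimal average reward, which is the same from all states. In any MDP, the optimal $k$-step reward divided by $k$ converges to the optimal average reward.

So one memoryless strategy attains $\varrho$ from every state of $F$. Since every EC that meets $Z$ lies in $F$, no strategy takes $Z$ more than $\varrho k+o(k)$ times in expectation in $k$ steps, from any state of the game.

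*Step 3: comparison.* Let $\kappa'$ behave as $\kappa$, but switch to this memoryless strategy on entering a lost BSCC inside $F$. By the substitution principle, applied to histories that include the memory, $\kappa'\in\mathsf{Fin}_\lambda$. A won BSCC with closure in $\mathcal U$ occurs only in the first case, and then uses only pairs in $Z$. Hence the expected long-run frequency of $Z$ under $\kappa'$ is at least $\varrho\,p^\kappa(\mathcal U)$.

Let $j\to\infty$ along the indices with $Z_j=Z$, and let $A_j$ be the event that a pair of $Z$ is taken in phase $j$. Conditioning on the first such step gives
$$\frac{R_{j!}(\sigma,r^*)}{j!}\le\varrho\Pr\nolimits^\sigma(A_j)+o(1),\qquad\text{while}\qquad\frac{R_{j!}(\kappa',r^*)}{j!}\ge\varrho\,p^\kappa(\mathcal U)-o(1).$$
As $\sigma$ is $\alpha$-competitive, $\liminf_j\Pr^\sigma(A_j)\ge\alpha\,p^\kappa(\mathcal U)$. The probability that infinitely many $A_j$ occur is at least $\limsup_j\Pr^\sigma(A_j)$. Together with (3), this yields $p^\sigma(\mathcal U)\ge\alpha\,p^\kappa(\mathcal U)$. ∎

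### B.4 Synthesis

**Proof of Theorem 4.** Fix $\nu$ to obtain an MDP. For each component $E$ and each $s\in S(E)$, add an action that ends the play with *outcome* $E$. In the case $\lambda=1$, keep only the states of value 1, the actions that stay among them, and the outcomes of level 1. In both cases some outcome is reachable from every state.

By [17], the achievable distributions over outcomes form a polytope with a linear description of polynomial size, using auxiliary variables. For each rational point of the polytope, a memoryless strategy achieving it is computable in polynomial time. Let $\mathcal P'$ consist of those distributions that put mass at least $\lambda$ on level 1.

The profile of a $\lambda$-winning $\sigma$ lies in $\mathcal P'$. Indeed, stop $\sigma$ with outcome $E$ on the sets $H_E$ of Appendix B.2, and continue to any outcome elsewhere. As $t_0\to\infty$, the outcome distribution tends to $p^\sigma$. In an MDP, every EC with an even largest color has level 1, so $p^\sigma$ has mass at least $\lambda$ on level 1. If $\lambda=1$, the play stays among the states of value 1 and satisfies $\Phi$ almost surely, so all its mass is on level 1.

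Thus $\mathcal P\subseteq\mathcal P'$. Applying Theorem 3(3) to the families $\{E':E'\supseteq E\}$ shows that $\alpha^*$ is at most the maximum in (1). It remains to show that $\mathcal P=\mathcal P'$, to compute $c_E$, and to prove the reverse inequality.

*MDPs.* Every $p\in\mathcal P'$ is the profile of a strategy in $\mathsf{Fin}_\lambda$: on outcome $E$, play uniformly in $E$ forever. Hence $\mathcal P=\mathcal P'$ and $c_E=\max_{p\in\mathcal P}p(E)$.

Let $(p,\alpha)$ satisfy the constraints in (1), let $\kappa\in\mathsf{Fin}_\lambda$, and let $\mathcal U$ be a nonempty upward closed family inside one MEC $F$. If $\mathcal U=\{F\}$, then $p(\mathcal U)\ge\alpha c_F\ge\alpha p^\kappa(\mathcal U)$. Otherwise $\mathcal U$ contains some $E\subsetneq F$, which has level 1. Any outcome inside $F$ can be replaced by walking to $E$ and stopping there, so $c_E\ge p^\kappa(\mathcal U)$. Thus $p(\mathcal U)\ge\alpha c_E\ge\alpha p^\kappa(\mathcal U)$. Summing over MECs gives $p\succeq_\alpha p^\kappa$, and (1) follows.

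The components are the MECs and the maximal ECs with an even largest color. The latter are found by MEC decompositions of the MDP restricted to the colors up to each even color. So $c_E$, $\alpha^*$ and an optimal $p$ are computable by linear programming.

To attain $\alpha^*$, run the memoryless strategy for $p$. On outcome $E$, stay in $E$ and join a fixed schedule of epochs as in Appendix B.2 at the next epoch. Use check windows of length $|S|$ and never give up. Each check window takes each pair of $E$ with probability bounded away from zero. Hence $\mathrm{Inf}=E$ almost surely, and the controller is $\lambda$-winning. The probability of having no outcome by time $t$ decays exponentially in $t$. The reward estimate of Appendix B.2 therefore holds with $\eta=0$, up to an additive constant. The running time follows from Theorem 2.

*Games with $\lambda=1$.* Given $p\in\mathcal P'$, run its memoryless strategy for $t$ steps, and give up if there is no outcome by then. On outcome $E$, commit to $E$ as in Appendix B.2, with all rewards zero. This wins almost surely. As $t\to\infty$ and $\zeta\to0$, its profile becomes at least $(1-o(1))\,p$ in each coordinate. Hence $\mathcal P=\mathcal P'$.

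All profiles in question are supported on the components of level 1, none of which contains another. So the constraints in (1) read $p(E)\ge\alpha c_E$, and they imply $p\succeq_\alpha p^\kappa$ for all $\kappa\in\mathsf{Fin}_1$. By Theorem 3(3), this proves (1).

Finally, call a component $E$ of level 1 *usable* if Player 1 wins almost surely from some state of the game restricted to $E$. Every reachable BSCC of a strategy in $\mathsf{Fin}_1$ is won, so $c_E=0$ unless $E$ is usable.

If $E$ is usable, then $c_E=\max_{p\in\mathcal P}p(E)$. Indeed, follow a strategy that maximizes the probability of outcome $E$. On that outcome, play uniformly in $E$ until a state as above is reached, and then win inside $E$ with a memoryless strategy. Give up on any other outcome, or if such a state is not reached within $t$ steps in total. This strategy lies in $\mathsf{Fin}_1$ and approaches the maximum as $t\to\infty$.

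The oracle determines the states of value 1 and the usable components. The components of level 1 are found by MEC decompositions as before, and the rest is linear programming. ∎
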